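\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\newcommand{\head}[1]{\par\medskip\noindent\underline{#1}\par\nobreak\noindent}
\newcommand{\sub}[1]{\par\smallskip\noindent{\bf #1}\ }
\newcommand{\pf}{\par\noindent{\it Proof.}\ }
\newcommand{\done}{\hfill$\square$\par}
\newcommand{\ep}{\epsilon}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\cE}{{\cal E}}
\newcommand{\cN}{{\cal N}}
\newcommand{\GG}{\mathbb{G}}

\begin{document}
\title{Memory lifetime and limit cycles in a finite phase oscillator network
with the associative memory type interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ noiseless phase oscillators with random natural frequencies, whose
interaction stores $p$ random binary patterns. The network is prepared in a retrieval
state, at any supercritical coupling. We derive rigorously its motion on the time scale
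$\sqrt N$. It travels from pattern to pattern at explicit random speeds, and a
universal $(p-1)$-dimensional differential equation decides which pattern comes next
or whether the motion stops. For $2\le p\le4$ the pattern is lost with probability
tending to one, and the limiting motion becomes periodic. For $p\ge5$ the pattern
survives beyond this time scale with a limiting probability $q_p\in(0,1)$. We give
$q_p$ explicitly. It depends neither on the coupling nor on the frequency distribution,
and it tends to one as $p\to\infty$. In contrast, the Gibbs measure of the XY model
with the same interaction concentrates on pure patterns for every $p\ge3$.
\end{abstract}
\maketitle

The Kuramoto model describes the synchronization of oscillators with distributed
natural frequencies \cite{kuramoto}. With a Hebbian interaction it stores patterns as
phase relations, and its capacity has been studied by signal-to-noise methods
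\cite{aonishi}. Uezu, Kimoto, Kiyokawa and Okada \cite{uezu} observed that the
self-consistent equations of such networks have the form of the saddle point equations
of the XY model, with the spread of the frequencies in place of the temperature. For
binary patterns both models have a {\it continuous solution}, a family of stationary
states joining any two patterns. In their simulations the network did not rest on this
family, but ran along it in a noisy limit cycle. They conjectured that this is a finite
size effect due to the desynchronized oscillators. Their observation raises a basic
question about this memory: how long does a retrieved pattern last, and where does the
network go afterwards?

Two lines of earlier work are closest. For identical oscillators, error-free retrieval
states are typically unstable \cite{nishikawa}. H\"olzel and Krischer \cite{holzel}
showed that orthogonal patterns lie in one degenerate attracting set, and concluded
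that small frequency errors cause switching. For the uniform interaction, Lu\c{c}on
and Poquet \cite{lucon} proved that the sampling error of the frequencies rotates the
synchronized state on the time scale $\sqrt N$. Thermal noise alone acts only on the
scale $N$ \cite{bertini}. The theorem of Ref.~\cite{lucon} requires white noise, weak
disorder with finitely many values, and a circle of stationary states with a spectral
gap. Without noise there is no such gap \cite{mirollo}, and the Landau damping theorem
of Ref.~\cite{dietert} concerns $N=\infty$. Moreover, $p-1$ branches of the continuous
solution cross at each pattern, and the fate of the memory is decided at these crossings.

In this paper we determine the motion, including the passage through the crossings,
for every $p\ge2$. We first state the results. We then show that the finite network
stays near the continuous solution, derive equations for its slow motion, and solve
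them. Finally, we compare the network with the XY model.

\head{Phase oscillator network}
Fix $p\ge2$ and consider
\begin{equation}
\dot\phi_j=\omega_j+\sum_{k=1}^NJ_{jk}\sin(\phi_k-\phi_j),\qquad
J_{jk}=\frac JN\sum_{\mu=1}^p\xi_j^\mu\xi_k^\mu .\label{model}
\end{equation}
The $\xi_j^\mu$ are fair signs and the $\omega_j$ have density $g$, all independently.
We assume that $g$ is even and strictly decreasing on $(0,\infty)$. We also assume that
it is holomorphic near a strip $|\im\omega|\le\gamma$, $\gamma>0$, and decays there
faster than any power. The Gaussian density used in Ref.~\cite{uezu} is an example.

The order parameters and the local fields are defined by
\[
R_\mu e^{i\Theta_\mu}=\frac{H_\mu}J=\frac1N\sum_j\xi_j^\mu e^{i\phi_j},\qquad
A_\xi e^{i\alpha_\xi}=\sum_\mu\xi^\mu H_\mu,\quad \xi\in\{\pm1\}^p .
\]
We write $\langle\cdot\rangle$ for the uniform average over the sublattices $\xi$.
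An oscillator in the sublattice $\xi$ obeys
\begin{equation}
\dot\phi=\omega-A_\xi\sin\psi,\qquad\psi=\phi-\alpha_\xi .\label{driven}
\end{equation}
The kernel $\bar g(a)=2\int_0^{\pi/2}g(a\sin\psi)\cos^2\psi\,d\psi$ of Ref.~\cite{uezu}
satisfies $\bar g'(a)<0$ for $a>0$. We take any $J>2/(\pi g(0))$, and define $A=JR>0$
by $\bar g(A)=1/J$. The mean frequency of an oscillator in the constant field $A$ is
$\Omega(\omega)={\rm sgn}(\omega)\sqrt{(\omega^2-A^2)_+}$.

The network starts in the stationary retrieval state of pattern 1. That is,
$e^{i\phi_j(0)}=\xi_j^1e^{i\psi_j^0}$, where $\psi_j^0=\arcsin(\omega_j/A)$ if
$|\omega_j|\le A$. Otherwise $\psi_j^0$ is drawn independently from the density
$|\Omega(\omega_j)|/(2\pi|\omega_j-A\sin\psi|)$.

\head{Switching rule and results}
Put $\tau(\omega)=\omega-\Omega(\omega)$, $D=-\int g'\tau\,d\omega>0$, and
\begin{equation}
B_{\mu\nu}=\frac1{D\sqrt N}\sum_j\xi_j^\mu\xi_j^\nu\,\tau(\omega_j),\qquad\mu\ne\nu.
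\label{B}
\end{equation}
By the central limit theorem, the $B_{\mu\nu}$ with $\mu<\nu$ converge in law to
independent centered Gaussians of variance $D^{-2}\int g\tau^2$.

For $b\in\mathbb R^{p-1}$ with nonzero entries, we introduce the {\it switching equation}
\begin{equation}
\frac{dY_\nu}{ds}=b_\nu-Y_\nu\sum_{\kappa\ne\nu}Y_\kappa^2 .\label{sw}
\end{equation}
An orbit {\it exits along $k$} if $b_kY_k\to+\infty$ and the other coordinates stay
bounded. It is {\it trapped} if it converges to a linearly stable equilibrium. We shall
see that for each $k$ there is exactly one orbit {\it incoming along $k$}, meaning that
$b_kY_k\to-\infty$ and $Y_\nu=O(Y_k^{-2})$ for $\nu\ne k$ as $s\to-\infty$.

We define an {\it itinerary} $\mu_0=1,\mu_1,\mu_2,\dots$ as follows. At the pattern
$\mu_l$, take $b=(B_{\mu_l\nu})_{\nu\ne\mu_l}$. Follow the orbit from the origin if
$l=0$, and the orbit incoming along $\mu_{l-1}$ if $l\ge1$. If it exits along $k$, set
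$\mu_{l+1}=k$. If it is trapped, the itinerary ends.

Let $t_0=0$ and $t_{l+1}=t_l+\pi\sqrt N/(2|B_{\mu_l\mu_{l+1}}|)$. For
$t_l\le t\le t_{l+1}$ define
\[
(R^*_{\mu_l},R^*_{\mu_{l+1}})=R(\cos\chi,\sin\chi),\qquad
\chi=|B_{\mu_l\mu_{l+1}}|(t-t_l)/\sqrt N ,
\]
with the other $R^*_\mu$ equal to zero. If the itinerary ends, $R^*$ stays at its last
pattern.

\sub{Theorem 1.}{\it For $B$ in an open set of full Lebesgue measure, the itinerary is
well defined, and it is finite or eventually periodic. For every $L>0$, as $N\to\infty$,
\[
\sup_{0\le t\le L\sqrt N}\ \max_\mu|R_\mu(t)-R^*_\mu(t)|\to0\quad\mbox{in probability.}
\]}

The first step can be decided explicitly. For $u>0$ and $0<x<1$, let $r(u,x)$ be the
unique root in $(0,1)$ of $r+ur(1-r^2)=x$. Let $k$ maximize $|B_{1k}|$, and put
\begin{equation}
\Lambda=\max_{u>0}\ u\sum_{\nu\ne1,k}r\bigl(u,|B_{1\nu}/B_{1k}|\bigr)^2 .\label{Lambda}
\end{equation}

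\sub{Theorem 2.}{\it With errors understood in probability, the following hold.

(i) If $\Lambda<1$, then $R_1=o(1)$ and $R_k=R+o(1)$ at time $\pi\sqrt N/(2|B_{1k}|)$.

(ii) If $\Lambda>1$, then $R_1=R+o(1)$ and $R_\nu=O(N^{-1/6})$ for $\nu\ne1$, uniformly
for $t\le N^{0.51}$.

\noindent Hence the probability that $R_1(t)\ge R/2$ for all $t\le N^{0.51}$ has a limit
$q_p$. It is the probability that $\Lambda>1$ for independent standard Gaussians
$B_{1\nu}$, and so does not depend on $g$ or $J$. Moreover,
\[
q_2=q_3=q_4=0,\qquad 0<q_p<1\ \ (p\ge5),\qquad 1-q_p\le(p-1)(4/5)^{(p-2)/2}.
\]}

\sub{Theorem 3.}{\it For $p\le4$ the itinerary never ends, so $R^*$ becomes a nonconstant
periodic function. For $p=2$ it is $1,2,1,2,\dots$. For $p=3$, let $w_1>w_2>w_3$ be the
three numbers $|B_{\mu\nu}|$. There is an absolute constant $c_*\in(1,\infty)$ such that,
for almost every $B$, the final cycle

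(i) alternates between two patterns if $w_1>c_*w_2$;

(ii) goes back and forth along a chain of three patterns if $w_1<c_*w_2$ and $w_2>c_*w_3$;

(iii) rotates through the three patterns if $w_1<c_*w_2$ and $w_2<c_*w_3$.}

\smallskip
In the proofs we use the scales
\[
t_N=N^{0.51},\qquad\sigma=\sqrt{t_N/N}=N^{-0.245},\qquad\ep=N^{-0.244},\qquad\rho=N^{-0.075}.
\]
The symbols $\lesssim$, $\asymp$ and $O$ hide constants independent of $N$. We fix a
sufficiently small $\theta>0$. We write $X\prec Y$ if $X\le N^{C\theta}Y$ for large $N$,
with $C$ independent of $\theta$. ``With high probability'' means with probability
tending to one. The increment over an interval $I$ is denoted by $\Delta_I$.

\head{Free energy and the continuous solution}
Define
\[
U(a)=\int_A^ax\bigl(1/J-\bar g(x)\bigr)dx,\qquad F(H)=\langle U(A_\xi)\rangle,\qquad
G_{\mu\nu}+iS_{\mu\nu}=\overline{H_\mu}H_\nu .
\]
Then $U(a)\asymp(a-A)^2$ for $a\ge0$. Since
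$A_\xi^2=|H|^2+2\sum_{\mu<\nu}\xi^\mu\xi^\nu G_{\mu\nu}$, on bounded sets we have
\begin{equation}
F\asymp(|H|^2-A^2)^2+\sum_{\mu<\nu}G_{\mu\nu}^2 .\label{Fsize}
\end{equation}
At most two nonzero vectors in a plane are pairwise orthogonal. Thus $\{F=0\}$ is the
union of the tori $(H_\mu,H_\nu)=Ae^{i\Theta}(\cos\chi,i\sin\chi)$, on which the other
components vanish. This is the continuous solution. We put $c_0=-\bar g'(A)/(2A)>0$, so that
\begin{equation}
U'(A_\xi)/A_\xi=c_0(A_\xi^2-A^2)+O(F).\label{Uexp}
\end{equation}

\sub{Lemma 1.}{\it If $F$ is small and $|H_1|\ge|H_2|\ge\cdots$, then
$|H_2||H_\kappa|\lesssim F^{1/2}$ for $\kappa\ge3$, and
$|H_2|F^{1/2}+F^{3/4}\lesssim|\nabla F|$.}
\pf Rotate so that $H_1>0$. Write $f=F^{1/2}$ and $H_\nu=x_\nu+iy_\nu$ for $\nu\ge2$.
Put $q=\max_{\nu\ne\kappa}|y_\nu y_\kappa|$, with $q=0$ if $p=2$. By Eq.~(\ref{Fsize}),
$|x|+q\lesssim f$, which gives the first claim.

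We have $\nabla F=WH$ with $W_{\mu\nu}=\langle\xi^\mu\xi^\nu U'(A_\xi)/A_\xi\rangle$.
Up to $O(f^2)$, the diagonal entries of $W$ are $c_0(|H|^2-A^2)$ and the others are
$2c_0G_{\mu\nu}$. The real part of $WH$ gives $|W_{\mu1}|\lesssim|\nabla F|+f^2$ for all
$\mu$, and therefore $f\lesssim q+|\nabla F|$. The imaginary part gives
$|y_\kappa|\sum_{\nu\ne\kappa}y_\nu^2\lesssim|\nabla F|+f^2|y|$. For the second largest
$|y_\kappa|$, the left side is $\gtrsim q|y|$. Hence $f|y|\lesssim|\nabla F|$. The second
claim follows from $f\lesssim|y|^2+|\nabla F|$ and $|H_2|\lesssim|y|+f$.\done

\head{Response to a slowly varying field}
Fix an integer $l_0$ which is large in terms of $\theta$. All moments of $g$ are finite.
By differentiating Eq.~(\ref{model}), we see that with high probability
$|d^lH/dt^l|\le C_l$ for all $t$ and all $l\le l_0$. We call a path
$H:[0,t_*]\to\mathbb C^p$, $1\le t_*\le t_N$, {\it admissible} if it obeys these bounds and
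\begin{equation}
|H(0)-(A,0,\dots,0)|\le\ep^2,\qquad|\dot H|\le\ep,\qquad F(H)\le\ep^2 .\label{adm}
\end{equation}
Along such a path $A_\xi-A$, $\dot A_\xi$ and $\dot\alpha_\xi$ are $O(\ep)$.

Given an admissible path, we let an oscillator with label $(\xi,\omega,\psi^0)$ evolve by
Eq.~(\ref{driven}). Let $P$ be the law of the label, $P_N$ the empirical law of the $N$
labels, and $\GG=P_N-P$. We write $1_\xi$ for the indicator of a sublattice, $*$ for
convolution on $[0,t]$, and $\cE=e^{-\gamma t/2}*|\dot H|=O(\ep)$.

\sub{Lemma 2.}{\it There are real kernels $k_1,k_2=O(e^{-\gamma t})$ such that every
admissible path satisfies
\[
2^pP(1_\xi e^{i\psi})=A_\xi\bar g(A_\xi)-k_1*\dot A_\xi-iA\,k_2*\dot\alpha_\xi
+O(\ep\cE+\ep^2e^{-\gamma t/2}).
\]
Moreover, $\int_0^\infty k_2\,dt=D/A^2$, and
$\int_0^\infty k_m(t)\cos yt\,dt\gtrsim(1+y^2)^{-1}$ for $m=1,2$ and real $y$.}
\pf We use the reduction and the contour shift of Ott and Antonsen \cite{ott}. The
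variable $e^{i\psi}$ solves
\[
\dot w=i(\omega-\dot\alpha_\xi)w+\tfrac12A_\xi(1-w^2).
\]
Let $\Gamma_a=\sqrt{a^2-\omega^2}$, with $\re\Gamma_a\ge\im\omega$ in the upper half
plane, and let $z_a=(i\omega+\Gamma_a)/a$. Given $\omega$, the law of $e^{i\psi^0}$ is the
Poisson kernel, or the point mass, with mean $z_A$. The flow consists of M\"obius maps
\cite{marvel}. So the conditional mean $w$ of $e^{i\psi}$ solves the same equation, with
$w(0)=\xi^1e^{-i\alpha_\xi(0)}z_A$. For $\im\omega\ge0$ the closed unit disc is
invariant. Thus $w$ is bounded and holomorphic in $\omega$, and we may compute
$\int gw\,d\omega$ on the line $\im\omega=\gamma$.

With $a=A_\xi(t)$, the difference $u=w-z_a$ satisfies $u(0)=O(\ep^2)$ and
\[
\dot u=-\Gamma_au-\tfrac a2u^2-i\dot\alpha_\xi(z_a+u)-\dot a\,\partial_az_a,\qquad
\partial_az_a=-\frac{i\omega z_a}{a\Gamma_a}.
\]
On the line the damping is at least $\gamma$, so $|u|\lesssim\cE+\ep^2e^{-\gamma t/2}$.
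Dropping the terms in $u^2$ and $\dot\alpha_\xi u$, and setting $a=A$ in the
coefficients, changes the right side by $O(\ep|u|+\ep|\dot H|)$. Since
$\int gz_a=a\bar g(a)$, we obtain the expansion with
\[
k_m(t)=\int_{\im\omega=\gamma}g\,n_m\,e^{-\Gamma_At}d\omega,\qquad
n_1=-\frac{i\omega z_A}{A\Gamma_A},\quad n_2=\frac{z_A}A .
\]
These are real by the symmetry $\omega\to-\bar\omega$. We have
$\partial_\omega z_A=iz_A/\Gamma_A$, and $\im z_A=\tau/A$ on the real axis. Integration
by parts gives $\int k_2=D/A^2$.

Put $\omega_y=\sqrt{A^2+y^2}$. The cosine transform of $k_m$ is
$\int g\,n_m\Gamma_A/(\omega_y^2-\omega^2)\,d\omega$. As $n_m\Gamma_A$ is bounded in the
upper half plane, this integral vanishes when $g$ is replaced by a constant. We subtract
$g(\omega_y)$ and return to the real axis, where the transform becomes
\[
\int_{\mathbb R}\re(n_m\Gamma_A)\,\frac{g(\omega)-g(\omega_y)}{\omega_y^2-\omega^2}\,d\omega .
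\]
Here $A^2\re(n_1\Gamma_A)=\omega\tau$ and
$A^2\re(n_2\Gamma_A)=(A^2-\omega^2)_++\Omega\tau$. Since $g$ is one-humped, the integrand
is nonnegative. The range $|\omega|\le A/2$ gives the lower bound.\done

\head{Sampling errors}
The true field depends on all the labels. We therefore estimate
$\eta_\xi=2^p\GG(1_\xi e^{i\psi})$ for all admissible paths at once.

\sub{Lemma 3.}{\it With high probability, for all admissible paths, all $\xi$ and all
intervals $I\subset[0,t_*]$,}
\begin{gather}
\int_I|\eta_\xi|^2dt\prec\sigma^2\qquad\mbox{if }|I|\le1/\ep,\label{etaa}\\
\Bigl|\int_IA_\xi\,\im\eta_\xi\,dt-2^p|I|\,\GG(1_\xi\tau)\Bigr|
\prec\sigma+\ep^{1/4}N^{-1/2}|I| .\label{etab}
\end{gather}
The proof has three steps.

\sub{Variance for a fixed path.}
Let $|I|\le1/\ep$ and $\|f\|_{L^2(I)}=1$. Put $X=\int_If\,(e^{i\psi}-z_A)\,dt$, so that
$|X|^2\le4/\ep$. We claim that $P|X|^2\lesssim\log^2N$.

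We have $|\dot\psi-\omega+A\sin\psi|\le C_0\ep$ for a constant $C_0$. Let
$d=\bigl||\omega|-A\bigr|$. The range $d\le2C_0\ep$ contributes $O(1)$. For the other
synchronized oscillators, $\psi$ stays between the values
$\arcsin((\omega\pm C_0\ep)/A)$. Then $|e^{i\psi}-z_A|\lesssim\ep/\sqrt d$, and the
contribution is $O(\ep\log N)$.

For the other desynchronized oscillators, put
$Z=(e^{i\psi}-z_A)/(1-\bar z_Ae^{i\psi})$. In the constant field $Z$ rotates with
frequency $\Omega$. In the given field, $|\dot Z-i\Omega Z|\le C_0\ep|\Omega|/d$. Also
\[
e^{i\psi}-z_A=\sum_{l\ge1}a_lZ^l,\qquad|a_l|=(1-|z_A|^2)|z_A|^{l-1}\le2/l,\qquad\sum_l|a_l|\le2 .
\]
Divide these frequencies into $O(\log N)$ dyadic shells $|\Omega|\asymp\Omega_0\le1$ and
the shell $|\Omega|\ge\Omega_0=1$. On each shell
$|\Omega|/d\asymp\Omega'(\omega)\asymp1/\Omega_0$. Put $\delta=\ep/\Omega_0$. Extend
$v=Z^l$ continuously outside $I$, with frequency $l\Omega$ and decay rate $l\delta$.
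In $L^2(\mathbb R)$ we then have
$\|\dot v-il\Omega v\|^2+l^2\delta^2\|v\|^2\lesssim l^2\delta^2/\ep$.
The Plancherel identity and the Schwarz inequality give, with $\hat f(y)=\int fe^{iyt}dt$,
\[
\Bigl|\int_IfZ^l\,dt\Bigr|^2\lesssim\frac1\ep\int
\frac{\delta^2|\hat f(y)|^2}{(y/l-\Omega)^2+\delta^2}\,dy .
\]
The integral of the right side over $\omega$ in the shell is $O(\Omega_0\delta/\ep)=O(1)$.
Now use $|X|^2\le2\sum_l|a_l||\int fZ^l|^2$. The terms with $l>N$ are negligible because
$1-|z_A|\gtrsim\sqrt\ep$. Summing over $l\le N$ and over the shells proves the claim.

\sub{Uniformity in the path.}
We use Talagrand's inequality \cite{talagrand} in the following form. Let $V_j$ be
independent, identically distributed, centered vectors in a Hilbert space. Suppose that
$\|V_j\|\le M$ and that ${\rm E}|(f,V_j)|^2\le v$ for every unit vector $f$. Then, with
probability at least $1-e^{-x}$,
\[
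\Bigl\|\frac1N\sum_jV_j\Bigr\|\lesssim\frac M{\sqrt N}+\sqrt{\frac{vx}N}+\frac{Mx}N .
\]
We take $x=t_NN^{2\theta}$, $M\asymp\ep^{-1/2}$ and $v\asymp\log^2N$. The term
$\GG(1_\xi z_A)$ does not depend on the path, and its modulus is $\prec N^{-1/2}$ with
high probability. On this event, Eq.~(\ref{etaa}) fails for a fixed path and a fixed $I$
with probability at most $e^{-x}$.

It suffices to take $t_*$ and the ends of $I$ in $N^{-20}\mathbb Z$. A bounded set in
$C^{l_0}[0,1]$ has an $h$-net in the supremum norm of log-cardinality $O(h^{-1/l_0})$
\cite{kolmogorov}. Hence the admissible paths contain an $N^{-20}$-net with at most
$\exp(t_NN^\theta)$ elements. A union bound covers this net.

Consider any admissible path and a nearby path of the net. By comparison of scalar
differential equations, the phases driven by both lie between the two phases driven by
the net path with frequencies $\omega\pm pN^{-20}$ and the same initial value. Let $Q(t)$
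be the difference of these two phases, truncated at 1. It depends only on the net path
and the label.

We claim that $PQ(t)\lesssim N^{-3}$. If the initial phase is bounded and nondecreasing
in $\omega$, then $\phi(t)$ is nondecreasing in $\omega$ and equals $\omega t+O(t_N)$.
In that case $\int_{-N}^NQ\,d\omega\lesssim N^{-18}$. This applies to the synchronized
oscillators and to each constant initial phase. The desynchronized oscillators with
$d\ge N^{-3}$ have initial density $O(N^{3/2})$. The frequencies with $d<N^{-3}$ or
$|\omega|>N$ have probability $O(N^{-3})$. This proves the claim.

For a variable $0\le V\le M$, Bernstein's inequality gives $P_NV\le2PV+CMx/N$ with
probability at least $1-e^{-x}$. Thus, on the whole net,
\begin{equation}
(P_N+P)Q(t)\prec\sigma^2,\qquad(P_N+P)\|Q\|_{L^2(I)}\prec\ep^{-1/2}\sigma^2\le\sigma ,
\label{bracket}
\end{equation}
for $t$ in the grid and $|I|\le1/\ep$. This proves Eq.~(\ref{etaa}) for all admissible paths.

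\sub{The accumulated torque.}
Let $\Phi(\omega)$ be the increment over $I$ of the solution of Eq.~(\ref{driven}) which
starts from $\phi=0$ at the left end of $I$. It is nondecreasing in $\omega$, and every
solution has $|\Delta_I\phi-\Phi|\le2\pi$. By Eq.~(\ref{driven}),
\[
\int_IA_\xi\sin\psi\,dt=|I|\tau(\omega)+f(\omega)-(\Delta_I\phi-\Phi),\qquad f=|I|\Omega-\Phi .
\]
The last term is bounded. Its sampling error is $\prec\sigma$ on the net by Hoeffding's
inequality. The same holds off the net by Eq.~(\ref{bracket}) and by its analogue for
$\Phi$, which has the same proof.

Comparison with the constant field at frequencies $\omega\pm C_0\ep$ gives
$|f|\lesssim1+\sqrt\ep\,|I|$. With high probability all $|\omega_j|\le N^\theta$, and the
remaining $P$-mass is $O(N^{-10})$. On $[-N^\theta,N^\theta]$ the total variation of $f$
is $\prec|I|$, since $\Phi$ and $\Omega$ are monotone. So $\{f>y\}$ consists there of
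$n(y)$ intervals, where $\int_{|y|\le\sup|f|}n(y)\,dy\prec1+|I|$.

Bernstein's inequality on a grid of quantiles gives
$|\GG(1_\xi1_{\omega\in E})|\prec\sqrt{P(E)/N}+1/N$ for all intervals $E$. For a union
of $n$ intervals the bound is therefore $\sqrt{n/N}+n/N$. Integrating over $y$, we get
\[
|\GG(1_\xi f)|\prec\sqrt{(1+\sqrt\ep\,|I|)(1+|I|)/N}.
\]
This proves Eq.~(\ref{etab}) and Lemma 3.\done

\head{Confinement to the continuous solution}
From now on $H$ is the true field, and $|\eta|=\max_\xi|\eta_\xi|$. We have both
$H=\langle\xi A_\xi e^{i\alpha_\xi}\rangle$ and $H=JP_N(\xi e^{i\phi})$. As long as $H$
is admissible, Lemma 2 therefore gives
\begin{equation}
\Bigl\langle\xi e^{i\alpha_\xi}\bigl\{U'(A_\xi)+k_1*\dot A_\xi+iA\,k_2*\dot\alpha_\xi
-\eta_\xi\bigr\}\Bigr\rangle=O(\ep\cE+\ep^2e^{-\gamma t/2}).\label{main}
\end{equation}
The first term on the left is $\nabla F$, and the right side is $O(\ep^2)$.

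\sub{Lemma 4.}{\it With high probability $H$ is admissible on $[0,t_N]$, and for all
$I\subset[0,t_N]$,}
\begin{equation}
\int_I\bigl(|\dot H|^2+|\nabla F|^2+|\eta|^2\bigr)dt\lesssim\ep^2+\ep^3|I| .\label{L2}
\end{equation}
\pf First drive the oscillators by the constant field $H^0=(A,0,\dots,0)$. They are then
independent and stationary. The field they produce differs from $H^0$ by $O(N^{-1/2})$ in
root mean square, and its derivative has the same size. Gronwall's inequality gives
$|H-H^0|\prec N^{-1/2}$ on $[0,1]$. Interpolation with the bound on the third derivative
gives $|\dot H|\prec N^{-1/3}$ there. So $H$ is admissible on $[0,1]$. Let $[0,t_*]$ be
the largest interval on which it is admissible.

The real scalar product of Eq.~(\ref{main}) with $\dot H$ is
\begin{equation}
\dot F+\bigl\langle\dot A_\xi\,(k_1*\dot A_\xi)+A^2\dot\alpha_\xi\,(k_2*\dot\alpha_\xi)\bigr\rangle
=O\bigl(|\dot H|(|\eta|+\ep^2)\bigr).\label{power}
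\end{equation}
For $1\le t\le t_*$ we apply the average $[f]=\ep\int_0^te^{-\ep(t-t')}f(t')\,dt'$.
Let $u(t')$ be $\dot A_\xi$ or $A\dot\alpha_\xi$, multiplied by
$e^{-\ep(t-t')/2}1_{[0,t]}$. The corresponding quadratic term becomes $\ep$ times
$\int u\,(\tilde k_m*u)$, where $\tilde k_m(s)=e^{\ep s/2}k_m(s)$. By Lemma 2, this
integral is at least $c\|v\|^2-C\ep\|u\|^2$, where $v$ solves $\dot v+v=u$, $v(0)=0$.

We use the interpolation inequality
$\|\dot v\|\lesssim h^{-1}\|v\|+h^{l_0-1}\|v^{(l_0)}\|$ in $L^2(0,t)$, with
$h=N^{-\theta/3}$. The derivatives of $v$ up to order $l_0$ are bounded on $[0,t]$. So
the integral is at least $N^{-\theta}\|u\|^2-N^{-10}$.

Furthermore, $[|\eta|^2]\prec\ep\sigma^2$ by Eq.~(\ref{etaa}), and
$[|\nabla F|^2]\lesssim[|\dot H|^2]+[|\eta|^2]+\ep^4$ by Eq.~(\ref{main}). Since
$F(0)\lesssim\ep^4$, we have $[\dot F]+O(\ep^5)=\ep(F-[F])=d[F]/dt$. Thus
Eq.~(\ref{power}) yields
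\begin{equation}
\frac d{dt}[F]+N^{-2\theta}\bigl[|\dot H|^2+|\nabla F|^2\bigr]\prec\ep\sigma^2 .\label{energy}
\end{equation}
Lemma 1 and Jensen's inequality give $[|\nabla F|^2]\gtrsim[F]^{3/2}$. Hence
$[F]\prec\ep_1^2$, where $\ep_1=(\ep\sigma^2)^{1/3}$ is smaller than $\ep$ by a fixed
power of $N$.

Inserting $d[F]/dt=\ep(F-[F])$ in Eq.~(\ref{energy}), we obtain $F\prec\ep_1^2$ and
$[|\dot H|^2+|\nabla F|^2]\prec\ep\ep_1^2$. So
$\int_I(|\dot H|^2+|\nabla F|^2)\prec\ep_1^2$ whenever $|I|\le1/\ep$. Interpolation on unit
intervals gives $|\dot H|\prec\ep_1$. The last two inequalities in Eq.~(\ref{adm}) are
thus strict at $t_*$, and so $t_*=t_N$. Equation (\ref{L2}) follows by dividing $I$ into
pieces of length at most $1/\ep$.\done

\head{Equations for the slow motion}
Put $\cN=\cE+|\eta|+\ep^{3/2}$. Lemma 4 gives
\begin{equation}
\int_I\cN^2dt\lesssim\ep^2+\ep^3|I|,\qquad\int_I\cN\,dt\lesssim\ep^{1/2}+\ep^{3/2}|I| .
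\label{noise}
\end{equation}
Fix $\mu\ne\nu$, and suppose that $|H_\kappa|\le2\rho$ on $I$ for all $\kappa\ne\mu,\nu$.
We take the real scalar product of Eq.~(\ref{main}) with the vector $X$ whose only
nonzero components are $X_\mu=iH_\nu$ and $X_\nu=iH_\mu$. We have
\[
e^{-i\alpha_\xi}\,\xi\cdot X=\xi^\mu\xi^\nu\{\im L_\xi+i(A_\xi-\re L_\xi)\},\qquad
L_\xi=e^{-i\alpha_\xi}\sum_{\kappa\ne\mu,\nu}\xi^\kappa H_\kappa .
\]
The off-diagonal entries of $G$ are $O(\ep)$, so $\re L_\xi=O(\rho^2)$. Also
$A_\xi\,\im L_\xi=\sum_{\kappa\ne\mu,\nu}\xi^\kappa(\xi^\mu S_{\mu\kappa}+\xi^\nu S_{\nu\kappa})$.

We integrate over $I$. Replacing $A_\xi-\re L_\xi$ by $A$ or by $A_\xi$ costs
$O(\rho^2\int_I\cN)=O(\ep+N^{-0.516}|I|)$. The integral of the right side of
Eq.~(\ref{main}) obeys the same bound. Lemma 2 gives
$A^2\int_Ik_2*\dot\alpha_\xi=D\,\Delta_I\alpha_\xi+O(\ep)$. With Eqs.~(\ref{B}),
(\ref{Uexp}) and (\ref{etab}), we obtain
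\begin{multline}
\Delta_I\langle\xi^\mu\xi^\nu\alpha_\xi\rangle=\frac{B_{\mu\nu}|I|}{\sqrt N}
+O(\ep+N^{-0.516}|I|)\\
-\frac{2c_0}D\int_I\sum_{\kappa\ne\mu,\nu}
\bigl\{(G_{\nu\kappa}+O(\cN))S_{\mu\kappa}+(G_{\mu\kappa}+O(\cN))S_{\nu\kappa}\bigr\}dt .
\label{phase}
\end{multline}

\sub{Between two patterns.}
Suppose that $|H_\mu|,|H_\nu|\ge\rho/2$ on $I$. By Lemma 1 the other components are
$O(F^{1/2}/\rho)=O(\ep/\rho)$, and $F\lesssim|\nabla F|^2/\rho^2$. So the integrand in
Eq.~(\ref{phase}) is $O(|\nabla F|^2/\rho^3+\cN\ep/\rho)$.

Put $\chi=\frac12\arg\{(H_\mu+H_\nu)/(H_\mu-H_\nu)\}$. Since
$|H_\mu\pm H_\nu|=A+O(\ep/\rho)$, the field is within $O(\ep/\rho)$ of a point of the
continuous solution with angle $\chi$. Moreover,
$\langle\xi^\mu\xi^\nu\alpha_\xi\rangle=\chi+{\rm const}+O(\ep/\rho)$. Using
Eqs.~(\ref{L2}) and (\ref{noise}), and $\ep^3/\rho^3=N^{-0.507}$, we get
\begin{equation}
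\Delta_I\chi=B_{\mu\nu}|I|/\sqrt N+O(\ep/\rho+N^{-0.507}|I|),\qquad\ep/\rho=N^{-0.169}.
\label{edge}
\end{equation}

\sub{Near a pattern.}
Suppose that $|H_\nu|\le2\rho$ on $I$ for all $\nu\ne\mu$, and write
$H_\nu/H_\mu=x_\nu+iy_\nu$. Then $x_\nu=O(\ep)$, $|H_\mu|^2=A^2+O(\rho^2)$, and
$y_\nu y_\kappa=O(\ep)$ for $\nu\ne\kappa$. In the expansion of
$\log(1+\sum_{\kappa\ne\mu}\xi^\mu\xi^\kappa H_\kappa/H_\mu)$, the quadratic term is
orthogonal to $\xi^\mu\xi^\nu$. Hence
$\langle\xi^\mu\xi^\nu\alpha_\xi\rangle=y_\nu+{\rm const}+O(\rho^3)$.

Since $\rho^2\ep\le\ep^{3/2}$, the first product in Eq.~(\ref{phase}) is
$(A^4y_\nu y_\kappa+O(\cN))y_\kappa$. The second is $O((\ep+\cN)\ep\rho)$, and its
integral is absorbed in the error. We set
\[
\zeta=(2c_0A^4\sqrt N/D)^{-1/3}\asymp N^{-1/6},\qquad y=\zeta Y,\qquad t=\zeta\sqrt N\,s,
\qquad b_\nu=B_{\mu\nu}.
\]
For an interval $I$ of the new time $s$, Eq.~(\ref{phase}) becomes
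\[
\Delta_IY_\nu=\int_I\Bigl\{b_\nu-\sum_{\kappa\ne\nu}(Y_\nu Y_\kappa+O(\tilde\cN))Y_\kappa\Bigr\}ds
+O(\delta_0+N^{-0.016}|I|),
\]
where $\tilde\cN=N^{1/3}\cN$ and $\delta_0=N^{1/6}\rho^3$.

A real function $E$ with $|\Delta_IE|\le a+a'|I|$ is within $a$ of the $a'$-Lipschitz
function $\inf_{s'}\{E(s')+a'|s-s'|\}$. Applying this to the accumulated error, we find
$\hat Y=Y+O(\delta_0)$ such that
\begin{equation}
\frac{d\hat Y_\nu}{ds}=b_\nu+o(1)-\sum_{\kappa\ne\nu}(Y_\nu Y_\kappa+O(\tilde\cN))Y_\kappa .
\label{vertex}
\end{equation}
This is the switching equation with small errors. Indeed, Eq.~(\ref{noise}) and
$|Y|\lesssim N^{1/6}\rho$ give, uniformly,
\begin{equation}
\int_I\tilde\cN^2ds=o(1)\quad(|I|\le1),\qquad\delta_0^2(1+|Y|)=O(N^{-0.025}).\label{small}
\end{equation}

\head{Solutions of the switching equation}
By changing signs we may assume that all $b_\nu>0$. Multiplying $b$ by a positive number
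only rescales $Y$ and $s$. Primes now denote $d/ds$.

\sub{Lemma 5 (motion along an axis).}{\it Let $u=\hat Y_k$, and let $v$ consist of the
other components of $\hat Y$. Let $K$ be large, and then let $N\to\infty$. Suppose that
$|u|\ge K$ and $|v|\le1$ at time $s_0$. As long as $|u|\ge K/2$ and Eq.~(\ref{vertex})
applies,
\[
|v|^2\le|v(s_0)|^2+O(K^{-4})+o(1),\qquad\Delta_Iu=b_k|I|+O(1/K)+o(1)\quad(|I|\le1).
\]
The same holds for Eq.~(\ref{sw}). The constants are locally uniform in $b$.}
\pf While $|v|\le2$, Eqs.~(\ref{vertex}) and (\ref{small}) and Young's inequality give
\[
(|v|^2)'\le-u^2|v|^2+C(u^{-2}+\delta_0^2u^2+\tilde\cN^2),\qquad
u'=b_k+o(1)+O(|u||v|^2+\tilde\cN^2).
\]
The first inequality implies the bound on $v$, so $|v|$ never reaches 2. Consider an
interval of length at most one which starts at $|u|=u_0$. While $u_0/2\le|u|\le2u_0$,
integrating the first inequality gives $\int|u||v|^2\lesssim1/u_0+\delta_0^2u_0$. This
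proves the formula for $\Delta_Iu$, which in turn keeps $|u|$ in that range.\done

Equation (\ref{sw}) is the gradient flow of
$V=-b\cdot Y+\frac12\sum_{\nu<\kappa}Y_\nu^2Y_\kappa^2$. By Sard's theorem, all equilibria
are nondegenerate for almost every $b$. We assume this, and that the $b_\nu$ are
distinct. Then every bounded forward orbit converges. Negative coordinates increase, so
on an unbounded orbit the largest coordinate $Y_k$ takes arbitrarily large values. As $V$
decreases, $|v|^2\lesssim1/Y_k$ at those times. By Lemma 5, every unbounded orbit exits
along an axis.

Next we construct the incoming orbit. For any $C>2|b|$ and large $K_0$, consider the
region $Y_k\le-K_0$, $|v|\le CY_k^{-2}$. There
\[
\frac{dv_\nu}{dY_k}=\frac{b_\nu-v_\nu(Y_k^2+|v|^2-v_\nu^2)}{b_k+|Y_k||v|^2}.
\]
Orbits can leave this region only through $Y_k=-K_0$. The derivative of the right side in
$v$ is $-(Y_k^2/b_k)\,{\rm Id}+O(1)$. By this contraction, the orbits which start in the
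region at $Y_k=-K$ converge to a single orbit as $K\to\infty$, locally uniformly in $b$.
So the incoming orbit exists, is unique, and depends continuously on $b$.

\sub{Cooperative form.}
Where $Y_k>0$, put $u=Y_k^3$ and $r_\nu=Y_\nu/Y_k$ for $\nu\ne k$. In the time
$\int ds/Y_k$, Eq.~(\ref{sw}) reads
\begin{equation}
\dot u=3u\Bigl(b_k-u\sum_{\nu\ne k}r_\nu^2\Bigr),\qquad
\dot r_\nu=b_\nu-b_kr_\nu-ur_\nu(1-r_\nu^2).\label{coop}
\end{equation}
For $0\le r_\nu\le1$, the Jacobian in the variables $(u,-r)$ has nonnegative off-diagonal
entries. For such a system, ordered initial values and ordered vector fields give ordered
solutions, and a nonnegative velocity stays nonnegative (Kamke's theorem \cite{smith}).
At an equilibrium in this region $0<r_\nu<1$, so the Jacobian ${\cal J}$ is irreducible.
By the Perron--Frobenius theorem, its largest eigenvalue $\lambda_*$ has a positive left
eigenvector $\ell$. By nondegeneracy, $\lambda_*\ne0$.

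Write $\lambda_\nu=Y_\nu'/Y_\nu$. We say that $k$ {\it dominates} if $Y_k\ge Y_\nu>0$ and
$\lambda_k\ge\max(0,\lambda_\nu)$ for all $\nu$. Then the velocity of $(u,-r)$ is
nonnegative, so dominance persists. A nonconstant dominated orbit either exits along $k$
or is trapped. Indeed, if it converged to an equilibrium with $\lambda_*>0$, the scalar
product of $\ell$ with its velocity would grow exponentially.

\sub{Orbit from the origin.}
Let $b_k=1$ be the largest entry. On this orbit
$\lambda_\nu=1/s-\frac34(|b|^2-b_\nu^2)s^2+O(s^5)$. So $k$ dominates for small $s>0$, and
hence always. From $\dot r_\nu\le0$ we get $r_\nu\ge r(u,b_\nu)$. From $\dot u\ge0$ we then get
\[
u\sum_{\nu\ne k}r(u,b_\nu)^2\le1 .
\]
At an equilibrium with all $r_\nu\le1$, equality holds. The maximum of the left side over
$u$ is $\Lambda$, and $u$ increases from zero. If $\Lambda>1$, then $u$ is bounded and the
orbit is trapped. If $\Lambda<1$, there is no such equilibrium and the orbit exits along $k$.

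\sub{Lemma 6 (incoming orbits).}{\it For almost every $b$, each incoming orbit exits or is
trapped.}
\pf The case $p=2$ is trivial. Relabel so that the orbit is incoming along 1 and
$b_2>b_\nu$ for $\nu\ge3$. We vary $b_1$ and fix the other entries. With $\Sigma=|Y|^2$,
\[
\lambda_\nu=b_\nu/Y_\nu+Y_\nu^2-\Sigma,\qquad
\lambda_\nu'=(3Y_\nu^2-\Sigma-\lambda_\nu)\lambda_\nu-\Sigma' .
\]
This has two consequences.

(a) If $\lambda_\nu=\lambda_\kappa>0$ and $Y_\nu>Y_\kappa>0$, then
$(\lambda_\nu-\lambda_\kappa)'>0$.

(b) If $\lambda_\nu=0$ and $\Sigma'<0$, then $\lambda_\nu'>0$.

{\it Step 1: $Y_1<0$.} We approximate the incoming orbit by the orbit which starts at
$Y_1=-K$, $Y_\nu=b_\nu/(2K^2)$, and use the variables of Eq.~(\ref{coop}) with $k=2$. The
inequalities $0<r_\nu\le b_\nu/b_2$, $\nu\ge3$, hold at all times. Initially
$\lambda_2>\max(0,\lambda_3,\lambda_4,\dots)$. While $Y_1<0$ we have $(Y_1^2)'<0$, so (a)
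and (b) exclude a first time of equality. Hence $Y_2$ and the $-r_\nu$ increase, and
\[
\frac{dY_2}{dY_1}=\frac{\bigl(b_2Y_2^{-2}-Y_1^2/Y_2-Y_2\sum_{\nu\ge3}r_\nu^2\bigr)_+}M,\qquad
-\frac{dr_\nu}{dY_1}=\frac{\bigl(r_\nu(1-r_\nu^2)-(b_\nu-b_2r_\nu)Y_2^{-3}\bigr)_+}M,
\]
where $M=b_1Y_2^{-2}+|Y_1|(1+\sum_{\nu\ge3}r_\nu^2)$. In the variables
$(Y_2,-r_3,-r_4,\dots)$, each right side is nondecreasing in the other variables and
nonincreasing in $b_1$. By Kamke's theorem, the value of $(u,-r)$ at $Y_1=0$ is
nonincreasing in $b_1$. This passes to the limit $K\to\infty$. Afterwards all coordinates
are positive.

{\it Step 2: $Y_1$ never reaches $Y_2$.} Among these values of $b_1$, the solutions of
Eq.~(\ref{coop}) stay ordered, and so do their limits. Suppose that uncountably many of
them converge to unstable nondegenerate equilibria. Then one pair of parameter and limit
is an accumulation point of the others. On the local branch of equilibria through this
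point, $\omega_*=-d(u,-r)/db_1$ is a nonnegative vector. Differentiating the equilibrium
equations gives ${\cal J}\omega_*=-{\bf e}$, where ${\bf e}$ is the unit vector of the
coordinate $-r_1$. Thus $\lambda_*\,\ell\cdot\omega_*<0$, and $\lambda_*<0$. This is a
contradiction, so only countably many $b_1$ are exceptional.

{\it Step 3: $Y_1$ reaches $Y_2$, first at time $s_1$.} At that time
$\lambda_1-\lambda_2=(b_1-b_2)/Y_1$, so $b_1>b_2$. Just after $Y_1$ passes zero,
$\lambda_1>\max(0,\lambda_2,\lambda_3,\dots)$. Suppose that equality first occurs at a
time not later than $s_1$. By (b), the maximum is then positive. If $\lambda_2$ attains
it, the time is before $s_1$ and 2 dominates, so $Y_1$ never reaches $Y_2$. Otherwise
$\lambda_1=\lambda_\nu>\lambda_2$ for some $\nu\ge3$. The convex function $b_\nu/y+y^2$ is
then larger at $Y_\nu$ than at $Y_2>Y_\nu$, so it decreases on $(0,Y_\nu]$. Since
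$b_1>b_\nu$, the equality $\lambda_1=\lambda_\nu$ forces $Y_1>Y_\nu$. This contradicts (a).
Hence 1 dominates at $s_1$, and the orbit exits along 1 or is trapped.

The lemma follows by Fubini's theorem.\done

\head{Lifetime and limit cycles}
\sub{Proof of Theorem 1.}
Call $b$ regular if its entries are nonzero and if the orbit from the origin and all
incoming orbits exit or are trapped. An exit is certain once the orbit enters the open
set $\{Y_k>K,\ |v|<1\}$, and linearly stable equilibria persist. So the regular set is
open, and the outcomes are locally constant on it. We have shown that it has full
measure. The same holds for the set of matrices $B$ with regular rows. Since
$(\mu_{l-1},\mu_l)$ determines $\mu_{l+1}$, an infinite itinerary is eventually periodic.

The limit law of $B$ has a density. Thus $B$ lies in a compact subset of the regular set
with limiting probability as close to one as we wish. It suffices to treat a sequence of
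realizations for which Lemmas 3 and 4 hold and $B$ converges to a regular matrix.

Initially $\hat Y=o(1)$. By Eqs.~(\ref{vertex}) and (\ref{small}) and Gronwall's
inequality, $\hat Y$ follows the orbit from the origin on bounded intervals of $s$. If
this orbit is trapped, $\hat Y$ enters a small neighborhood of the stable equilibrium.
There the time-one map of Eq.~(\ref{sw}) is a contraction, and the error per unit time is
$o(1)$. So $\hat Y$ remains bounded until $t=t_N$.

Suppose instead that the orbit exits from the pattern $\mu$ along $k$. By Lemma 5,
$|H_k|$ reaches $\rho$ after a time $O(\rho\sqrt N)=o(\sqrt N)$, and $y_k$ has the sign of
$B_{\mu k}$. Now Eq.~(\ref{edge}) applies. Since $\ep/\rho\ll\rho$, the field moves along
the continuous solution until $|H_\mu|=\rho$. This takes the time
$(\pi/2+o(1))\sqrt N/|B_{\mu k}|$.

In the coordinates of the pattern $k$ we then have $y_\mu=-\cot\chi+O(\ep/\rho)$, whose
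sign is opposite to that of $B_{\mu k}$. The other components of $Y$ are
$O(N^{1/6}\ep/\rho)=o(1)$. By Lemma 5, after a further time $o(\sqrt N)$ the solution
reaches $|\hat Y_\mu|=K$, with the other components $O(K^{-2})$. If $K$ is large, and then
$N$ is large, it follows the incoming orbit until the outcome is certain. We repeat this
argument. Only finitely many steps occur before the time $L\sqrt N$.\done

\sub{Proof of Theorem 2.}
Statements (i) and (ii) follow from the preceding proof and our criterion for the orbit
from the origin. The root $r=r(u,x)$ lies in $(0,x)$, increases with $x$, and satisfies
\[
ur^2=\frac{r(x-r)}{1-r^2}<\frac r{1+r}<\min\bigl(x,\tfrac12\bigr).
\]
This quantity tends to zero as $u\to0$ and as $u\to\infty$. So the maximum in
Eq.~(\ref{Lambda}) is attained and increases strictly with each ratio. In particular
$\Lambda=1$ has probability zero, and the formula for $q_p$ follows.

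The sum in Eq.~(\ref{Lambda}) has $p-2$ terms, so $\Lambda<1$ if $p\le4$. For any $p$,
small ratios give $\Lambda<1$, so $q_p<1$. At $u=1/2$ the equation for $r$ is
$(1-r)^2(2+r)=2(1-x)$, and hence $ur^2\to1/2$ as $x\to1$. For $p\ge5$, ratios close to
one therefore give $\Lambda>1$, and $q_p>0$.

Finally, $r(1,x)\ge x/2$. So $\Lambda\le1$ implies
$B_{1k}^2\ge\frac14\sum_{\nu\ne1,k}B_{1\nu}^2$. A standard Gaussian $X$ satisfies
${\rm Prob}(|X|>a)\le e^{-a^2/2}$ and ${\rm E}\,e^{-X^2/8}=(4/5)^{1/2}$. A union bound
over $k$ gives the last estimate.\done

\sub{Proof of Theorem 3.}
Put $x_\nu=Y_\nu^2$. For $p=2$ there is no equilibrium. The Hessian of $V$ has determinant
$-3x_1x_2$ for $p=3$. For $p=4$ the determinant is
\[
18x_1x_2x_3-3\sum_{\nu\ne\kappa}x_\nu^2x_\kappa\le0,
\]
by the inequality of arithmetic and geometric means. So no orbit is trapped for $p\le4$.

Let $p=3$ and $b_2=1$, and consider the orbit incoming along 1. We have
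$(Y_2-Y_1)'=1-b_1+Y_1Y_2(Y_2-Y_1)$. Thus the orbit exits along 2 when $b_1=1$. In general
it can do so only if $Y_1<Y_2$ at all times. By Step 1 of Lemma 6 and Kamke's theorem for
Eq.~(\ref{coop}), an exit along 2 persists when $b_1$ is decreased. It is also an open
condition. So it occurs exactly for $b_1<c_*$, for some $c_*>1$.

As $b_1\to\infty$, the value of $Y_2$ at $Y_1=0$ stays bounded, and $Y_2'\le1$. Hence $Y_1$
overtakes $Y_2$ for large $b_1$, and $c_*<\infty$. For almost every $b_1>c_*$ the orbit
exits along 1.

Regard the patterns as the vertices of a triangle whose edges $e_1,e_2,e_3$ have weights
$w_1,w_2,w_3$. At a vertex the itinerary turns back if the weight of its edge exceeds $c_*$
times that of the other edge. Otherwise it takes the other edge. In case (i) it reaches
$e_1$ and turns back at both ends. In case (ii) it passes between $e_1$ and $e_2$, and
turns back whenever it meets $e_3$. In case (iii) the order $e_1,e_2,e_3$ has no turn. The
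opposite order either has no turn or is changed into this one.\done

\head{XY model}
Consider the Hamiltonian $-\sum_{j<k}J_{jk}\cos(\phi_j-\phi_k)$ with the same $J_{jk}$, at
an inverse temperature $\beta>2/J$. By the correspondence of Ref.~\cite{uezu}, $\bar g$ is
replaced by $\bar u_\beta(a)=I_1(\beta a)/(aI_0(\beta a))$, which also has a negative
derivative for $a>0$. We define $A$, $R$, $U$ and $F$ with this kernel. Equation
(\ref{Fsize}) and Lemma 1 remain valid. Thermal fluctuations now select the crossings of
the continuous solution, by the mechanism of order by disorder \cite{villain}.

\sub{Proposition 4.}{\it Let $p\ge3$. Under the Gibbs measure, the largest $R_\mu$ tends
to $R$ and all the others tend to zero, in probability.}
\pf Add to $H$ an independent standard Gaussian vector of $\mathbb R^{2p}$, multiplied by
$\sqrt{J/(\beta N)}$. The sum has a density proportional to
$e^{-\beta N|H|^2/(2J)}\prod_jI_0(\beta A_{\xi_j})$. The sizes of the sublattices differ
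from $2^{-p}N$ by at most $M\sqrt N$, where $M$ is bounded in probability. Since $\log I_0$
is Lipschitz, the density is proportional to $\exp\{-\beta NF+O(M\sqrt{NF})\}$. We may
assume that $M$ is bounded.

Fix $\delta>0$. Where the second largest $|H_\mu|$ exceeds $\delta$, Lemma 1 shows that
$F$ is at least a constant times the squared distance to the tori. These have codimension
$2p-2$, so this region has weight $O(N^{-(p-1)})$.

On the other hand, consider $H=e^{i\Theta}(a,x+iy)$ with $a>0$ and
\[
\bigl||H|-A\bigr|,\ |x|\le N^{-1/2},\qquad N^{-1/4}\le y_2\le A/2,\qquad
|y_\kappa|\le N^{-1/2}/y_2\quad(\kappa\ge3).
\]
Here $F\lesssim1/N$ by Eq.~(\ref{Fsize}). The volume of this set is of order
$N^{-(p-1)}\int y_2^{2-p}dy_2\gtrsim N^{-(p-1)}\log N$. So the first region has vanishing
probability. The set $\{F>\delta\}$ has exponentially small weight, which completes the
proof.\done

\medskip
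In summary, we determined the motion of the finite oscillator memory on the time scale
$\sqrt N$. The limit cycle seen in Ref.~\cite{uezu} is a finite size effect, as
conjectured there, and for $p=2$ its period is $\pi\sqrt N/|B_{12}|$ to leading order. Its
source is the frequency imbalance (\ref{B}) between sublattices. Both kinds of oscillators
contribute to it, and the share of the desynchronized ones in its variance vanishes as
$J\to\infty$. From five patterns on, the torques toward the other patterns can block each
other, and the retrieved pattern can survive.

The correspondence between quenched randomness and thermal noise therefore does not extend
to the selection of a state within the continuous solution. For $p=3$ and $4$, the XY model
in equilibrium sits at a pure pattern, whereas the limiting motion of the network is in a
mixture of two patterns at almost every time.

Our results concern fixed $p$ and the stationary retrieval state as the initial condition.
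The exponent $0.51$ in Theorem 2 comes from the method. The true lifetime of a trapped
pattern remains an open problem.

\end{document}
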